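\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title{$\cX$--Armed Bandits with Unknown Smoothness:\\ A Complete Class Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which regret guarantees are possible in $\cX$--armed bandits when neither the local smoothness of
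the mean-payoff function nor its near-optimality dimension is known. We introduce a strategy, BHS (budgeted
hierarchical search), that measures the volume of the set of near-optimal arms and converts it into an
exploration budget. Every bandit strategy is dominated by an instance of BHS on all local smoothness classes
simultaneously, up to logarithmic factors and a constant enlargement of the classes. For polynomial classes
this gives an explicit necessary and sufficient condition for a family of regret exponents to be achievable.
The condition is the same for minimax and for distribution-dependent bounds. For example, on $[0,1]^D$ one
strategy attains, up to logarithms, both the minimax rate $n^{(D+1)/(D+2)}$ for Lipschitz functions and the
rate $\sqrt n$ for maxima of degree $\alpha$ if and only if $\alpha\le 2$. Finally, no strategy matches the
rate of optimally tuned HOO on every environment at all large horizons, but one strategy does so outside an
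arbitrarily sparse set of epochs.
\end{abstract}

\section{Introduction}

In an $\cX$--armed bandit problem, a decision maker repeatedly picks a point of a large set $\cX$ and earns a
random reward whose mean is an unknown function $f$ of that point. The regret after $n$ rounds is the expected
shortfall with respect to always playing a best point.

Bubeck, Munos, Stoltz and Szepesv\'ari~\cite{BMSS11} showed that the regret is governed by the behavior of $f$
near its maxima. Their strategy HOO is given a tree of coverings and a rate at which $f$ may decrease around a
maximum. Its regret exponent is $(d+1)/(d+2)$, where the near-optimality dimension $d$ depends both on $f$ and
on this tuning. One tuning gives the minimax rate for Lipschitz functions. Another gives the dimension-free
rate $\sqrt n$ for functions with quadratic maxima. If the smoothness is underestimated the bound deteriorates,
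and if it is overestimated there is no guarantee at all. They asked \cite[Remark~7]{BMSS11} whether the tuning
can be learned from the data.

It is now known that this has a price in the minimax sense. What a user needs, then, is the list of all
guarantees that can hold together, and a strategy for each of them. This paper provides both.

\paragraph{Relation to the literature.}
With known smoothness, regret bounds that reflect the size of the near-optimal sets were obtained in
\cite{AOS07,KSU08,BMSS11}; see \cite{PP26} for a recent refinement. For the simple regret, adaptation to unknown
smoothness costs only logarithmic factors \cite{GVM15,BGV19}. For the cumulative regret, it is possible under
additional regularity conditions \cite{Sli11,Bul15}. Locatelli and Carpentier~\cite{LC18} proved that no
strategy is minimax optimal over H\"older classes of different degrees with a common margin parameter.
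Hadiji~\cite{Had19} then found the best trade-offs for H\"older classes on $[0,1]$ with no condition on the
near-optimal sets; they form a one-parameter family. That setting leaves out the near-optimality dimension, and
with it the dimension-free rates. Both lower bounds use environments that change with the horizon, so they
do not settle the question for the distribution-dependent bound of~\cite{BMSS11}.

We go beyond these works in three ways.
\begin{description}
\item[(i)] We prove a non-asymptotic complete class theorem. Given any strategy, we read a budget rule off its
regret on functions with a single peak. With this rule, BHS is essentially as good as the given strategy on
every class defined by a modulus of local smoothness and a bound on the volumes of the near-optimal sets.
Neither needs to be a power law.
\item[(ii)] For power laws we characterize all achievable families of exponents. The optimal trade-offs form an
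infinite-dimensional family. We also identify exactly when adaptation is free. The lower bounds hold for fixed
environments.
\item[(iii)] We show that for a fixed environment the price of adaptation need only be paid very rarely. This
holds for selection among any countable family of bandit strategies.
\end{description}
A more detailed comparison is given in Section~\ref{sec:prev}.

\paragraph{Outline.}
Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:bhs} describes BHS.
Section~\ref{sec:main} states the assumptions, a regret bound for BHS, and the three results above.
Section~\ref{sec:disc} works out consequences and compares them with earlier results. The proofs of the
theorems are in the appendix.

\section{Problem setup}\label{sec:setup}

The set of arms is a probability space $(\cX,\mu)$. An \emph{environment} assigns to each arm $x$, measurably,
a reward distribution on $[0,1]$ with mean $f(x)$. In round $t$ a \emph{strategy} $\phi$ chooses an arm $X_t$,
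using the past and independent randomization, and receives a reward drawn from the distribution of $X_t$.
A strategy may depend on the horizon $n\ge2$; if it does not, it is called \emph{anytime}. We write
\[
f^*=\sup_{\cX}f,\qquad \cX_\eps=\{x:f(x)\ge f^*-\eps\},\qquad
R_n(\phi,f)=\E\sum_{t=1}^n\bigl(f^*-f(X_t)\bigr).
\]
We refer to an environment by its mean-payoff function. Upper bounds hold for all reward distributions with the
given means, and all environments that we construct have Bernoulli rewards. Throughout, $\log$ is the logarithm
in base $2$ and $\kappa=\lceil\log n\rceil$.

The tree is one of the parameters of HOO, so we allow the decision maker to hesitate between several.

\begin{definition}[Geometry]
A \emph{geometry} is a countable collection of measurable sets, called \emph{cells}. Each cell has measure
$2^{-h}$ for an integer $h\ge0$, its \emph{depth}. We require two properties.
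\begin{enumerate}
\item The collection contains a \emph{tree}: the root is $\cX$, and each tree cell of depth $h$ is the disjoint
union of two tree cells of depth $h+1$.
\item For each $n$, the cells of depth at most $\kappa^2$ can be grouped into a finite number $M_n$ of nested
families. A family is \emph{nested} if any two distinct members either are disjoint, or have different depths
with one containing the other.
\end{enumerate}
\end{definition}

A single tree has $M_n=1$. On $[0,1]^D$ with the Lebesgue measure, the \emph{dyadic tree} halves the
coordinates in cyclic order. The collection of all dyadic boxes is a geometry with
$M_n\le(\kappa^2+1)^{D-1}$, since fixing all side lengths but the first gives a nested family.

\section{The Budgeted Hierarchical Search (BHS) strategy}\label{sec:bhs}

BHS works in phases $k=0,1,\ldots$ and keeps a set $\cS_k$ of cells that look optimal at accuracy $2^{-k}$. It
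records an integer $u_k$ such that these cells have volume about $2^{-u_k}$. A \emph{history} is a finite
nondecreasing integer sequence $u=(u_0,\ldots,u_k)$ with $u_0=0$. The one free parameter of BHS is a
\emph{budget rule} $B$, which maps histories to nonnegative numbers.

The number $B(u)$ is the regret that BHS agrees to pay in the next phase. Evaluating a $2^{-k}$--optimal cell at
accuracy $2^{-k}$ takes about $4^k$ rounds and costs about $2^k$ in regret. So BHS can afford about
\begin{equation}\label{eq:N}
N(u)=\min\bigl\{B(u)\,2^{-k},\ n\,4^{-k}\bigr\}
\end{equation}
cells, and it subdivides the surviving region as finely as this number allows.

\begin{algorithm}[ht]
\caption{\quad The BHS strategy (stopped after $n$ rounds)}
\textbf{Parameters:} a horizon $n$, a geometry, a budget rule $B$.\\
\textbf{Initialization:} $L=\lceil16\ln n\rceil$, $\cS_0=\{\cX\}$, $I_0=\cX$, $u_0=0$.
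\begin{algorithmic}[1]
\For{$k=0,1,2,\ldots$}
\State Let $S_k$ be the union of the cells of $\cS_k$, and $N_k=N(u_0,\ldots,u_k)$.
\State The \emph{candidates} are $I_k$ and all cells $C\subset S_k$ whose depth $h$ satisfies $2^{h-u_k}\le N_k$.
\State For each candidate $C$, play $L4^k$ arms drawn independently from $\mu(\,\cdot\mid C)$, and let
$\widehat f(C)$ be the average reward.
\State Let $I_{k+1}$ be a candidate with the largest $\widehat f$.
\State Let $\cS_{k+1}$ be the set of candidates with $\widehat f(C)\ge\widehat f(I_{k+1})-2^{-k}$.
\State For each of the $M_n$ nested families, take the measure of the union of its members that lie in
$\cS_{k+1}$. Let $V_{k+1}$ be the largest of these measures.
\State $u_{k+1}\gets\max\bigl\{u_k,\ \lfloor\log(1/V_{k+1})\rfloor\bigr\}$.
\EndFor
\end{algorithmic}
\end{algorithm}

Phase $k$ lasts at least $4^{k+1}$ rounds, so it is started only if $4^k<n$. In particular there are at most
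$\kappa$ phases. By induction, $u_k\le k\kappa$ and the candidates of phase $k$ have depth at most
$(k+1)\kappa\le\kappa^2$. Hence every candidate belongs to one of the $M_n$ families.

\section{Main results}\label{sec:main}

\subsection{Assumptions}

A \emph{profile} is a nondecreasing integer sequence $(p_k)$ with $p_k=0$ for $k\le0$. Given two profiles $p$
and $v$, let $\cF(p,v)$ be the class of environments satisfying the following assumptions.
\begin{enumerate}
\item[A1.] There are cells $\cX=C_0\supset C_1\supset\cdots$ such that, for all $k$, the cell $C_k$ has depth at
most $p_k$ and $C_k\subset\cX_{2^{-k}}$.
\item[A2.] For all $k$, $\mu(\cX_{2^{-k}})\le2^{-v_k}$.
\end{enumerate}
Assumption A1 is one-sided smoothness at one maximum with an arbitrary modulus, expressed through cells as
in~\cite{GVM15}. Assumption A2 is a margin condition in the spirit of~\cite{AOS07}. The class is empty unless
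$v\le p$. BHS knows neither $p$ nor $v$.

For $a>0$, $0\le b\le a$ and an integer $c\ge0$, let $\cG_c(a,b)$ be the class $\cF(p,v)$ with
\[
p_k=\lceil ak\rceil+c,\qquad v_k=(\lfloor bk\rfloor-c)_+\qquad(k\ge1),
\]
and let $\cG(a,b)=\bigcup_c\cG_c(a,b)$. Up to constants, $\cX_\eps$ then contains a cell of measure $\eps^a$ and
has measure at most $\eps^b$. We call $d=a-b$ the \emph{dimension} of the class. It is helpful to picture the
class as the interval $[b,a]$ of possible volume exponents. A larger interval gives a larger class.

\begin{example}
Suppose that the assumptions of \cite[Theorem~6]{BMSS11} hold on the tree with parameters $\nu_1,\rho$, and let
$d'$ exceed the near-optimality dimension. By Lemma~3 of that paper, the optimal cells of depth $h$ lie in
$\cX_{\nu_1\rho^h}$. By the second step of the proof of its Theorem~6, only $O(\rho^{-d'h})$ cells of depth $h$
meet $\cX_{\nu_1\rho^h}$. Hence $f\in\cG(a,b)$ with $a=1/\log(1/\rho)$ and $b=(a-d')_+$.
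\end{example}

\begin{example}\label{ex:cube}
Take $[0,1]^D$ with the supremum norm and the dyadic tree. Every $1$--Lipschitz function is in $\cG_0(D,0)$.
Say that $f$ has \emph{maxima of degree $\alpha$} if $f^*-f(x)$ lies between two positive multiples of
$\mathrm{dist}(x,\cX^*)^\alpha$ for some finite nonempty set $\cX^*$. Such a function is in
$\cG(D/\alpha,D/\alpha)$. With the geometry of all dyadic boxes, the anisotropic condition
$f^*-f(x)=O\bigl(\sum_j|x_j-x^*_j|^{\alpha_j}\bigr)$ gives $a=\sum_j1/\alpha_j$.
\end{example}

\subsection{Upper bound for the regret of BHS}

Fix $p$, $v$ and $B$. A history $u=(u_0,\ldots,u_k)$ is \emph{compatible} if
\[
v_{j-3}-1\le u_j\le p_j\qquad\text{for all }j\le k,
\]
and it is \emph{funded} if $2^{p_{k+1}-u_k}\le N(u)$. Funded means that the next phase reaches the depth
required by A1. The \emph{cost} of $u$ is $B(u)$ if $u$ is funded, and $n2^{-k}$ otherwise. Let $W_n(B,p,v)$ be
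the supremum of the costs of the compatible histories.

\begin{theorem}[Regret bound for BHS]\label{th:upper}
For all budget rules $B$, all profiles $p,v$ and all $f\in\cF(p,v)$,
\[
R_n(\mathrm{BHS},f)\le21\,L\kappa M_n^3\;W_n(B,p,v)+2 .
\]
\end{theorem}

For a single tree, the factor in front of $W_n$ is $O(\ln^2n)$.

\subsection{Every strategy is dominated by BHS}

Fix an integer $A\ge1$ and a path $\cX=T_0\supset T_1\supset\cdots$ in the tree, where $T_h$ has depth $h$. To
each profile $w$ we associate the single-peak function
\begin{equation}\label{eq:test}
f_w(x)=\frac12-2^{-4A-2}\,2^{-\lambda_w(x)},\qquad \lambda_w(x)=\sup\{j\ge0:x\in T_{w_j}\}.
\end{equation}
To a strategy $\phi$ we associate the budget rule
\begin{equation}\label{eq:rule}
B_\phi(u_0,\ldots,u_k)=\inf\bigl\{R_n(\phi,f_w):\ w\text{ is a profile extending }u,\ \ w_{k+A}>u_k\bigr\}.
\end{equation}

\begin{theorem}[Complete class theorem]\label{th:complete}
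Let $\phi$ be any strategy and run BHS with the rule $B_\phi$. Then, simultaneously for all profiles $v\le p$
such that $p_{k+A}>p_k$ for all $k\ge0$,
\[
\sup_{f\in\cF(p,v)}R_n(\mathrm{BHS},f)\ \le\ 21\cdot2^{4A+4}\,L\kappa M_n^3
\sup_{f\in\cF(p,v^-)}R_n(\phi,f)\ +\ 2,
\]
where $v^-_k=(v_{k-4A-5}-1)_+$.
\end{theorem}

Passing from $v$ to $v^-$ changes the accuracy and the volume in A2 by constant factors. For the polynomial
classes it changes only the constant $c$, and the growth condition on $p$ holds as soon as $a\ge1/A$.

The strategy $\phi$ may estimate the smoothness, aggregate many copies of HOO, or be Bayes optimal for some
prior. On these classes, such devices gain at most the displayed factor over measuring a volume and setting a
budget.

\subsection{The achievable rates}

From now on we assume $M_n=n^{o(1)}$. For a function $m:[0,\infty)\to[1/2,1]$, define
\begin{equation}\label{eq:rm}
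r_m(a,b)=\sup_{z\in[b,a]}\ \max\left\{m(z),\ 1-\frac{m(z)}{1+a-z}\right\}.
\end{equation}
This is the exponent obtained by spending a budget $n^{m(z)}$ when the observed volume exponent is $z$. The
first term is the budget. The second is the loss caused by a peak that this budget cannot find.

\begin{theorem}[Characterization of the achievable rates]\label{th:rates}
Let $\Theta$ be a compact subset of $\{(a,b):a>0,\ 0\le b\le a\}$, for instance a finite one, and let
$r:\Theta\to[0,1]$ be lower semicontinuous. The following statements are equivalent.
\begin{enumerate}
\item[(a)] There is an anytime strategy $\phi$ such that, for all $\theta\in\Theta$ and all $c$,
\[
\sup_{f\in\cG_c(\theta)}R_n(\phi,f)\le n^{r(\theta)+o(1)} .
\]
\item[(b)] There are strategies $\phi_n$, one for each horizon, such that $R_n(\phi_n,f)\le n^{r(\theta)+o(1)}$
for all $\theta\in\Theta$ and each fixed $f\in\cG(\theta)$. Here the $o(1)$ may depend on $f$.
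\item[(c)] For all $(a,b)$ and $(a',b')$ in $\Theta$ such that $[b,a]\cap[b',a']\ne\emptyset$,
\begin{equation}\label{eq:pair}
r(a',b')\ \ge\ 1-\frac{r(a,b)}{1+a'-\max\{b,b'\}} .
\end{equation}
\item[(d)] There is a lower semicontinuous $m:[0,\infty)\to[1/2,1]$ with $r\ge r_m$ on $\Theta$.
\end{enumerate}
Moreover, for each $m$ as in (d), BHS with the doubling trick achieves $r_m$ in the sense of (a) for all pairs
$(a,b)$ at once.
\end{theorem}

Taking the same pair twice in \eqref{eq:pair} gives $r\ge(d+1)/(d+2)$, the exponent of HOO. The next result
says when this exponent is available on several classes together.

\begin{corollary}[When adaptation is free]\label{cor:free}
The exponents $(d+1)/(d+2)$ are simultaneously achievable on a compact set $\Theta$ if and only if
\[
a'-a\ \le\ \frac{d+1}{d+2}\,(d'-d)
\]
for all $(a,b),(a',b')\in\Theta$ whose intervals intersect and whose dimensions satisfy $d<d'$.
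\end{corollary}

\begin{proof}
We have $a'-\max\{b,b'\}=\min\{d',\,d+a'-a\}$. So \eqref{eq:pair} reads
\[
\min\{d',\,d+a'-a\}\le d+\frac{d+1}{d+2}\,(d'-d).
\]
The right-hand side is at least $d'$ if $d'\le d$, and is smaller than $d'$ otherwise.
\end{proof}

\begin{remark}[The frontier is infinite-dimensional]
If $m$ is continuous and nondecreasing with $\sup m<1$, then $r_m$ cannot be improved on one class without a
loss on another. Indeed, let $r(\theta)$ be the supremum over $\cG(\theta)$ of the regret exponents of some
strategy, and suppose that $r\le r_m$. Theorem~\ref{th:rates}, applied to two-point sets, shows that $r$
satisfies \eqref{eq:pair}. For $z>0$ and large $a$ we have $r_m(a,z)=1-m(z)/(1+a-z)$. So \eqref{eq:pair} for
$(z,z)$ and $(a,z)$ gives $r(z,z)\ge m(z)=r_m(z,z)$, and equality holds. For $z\in[b,a]$, the inclusion
$\cG(z,z)\subset\cG(a,b)$ and \eqref{eq:pair} then bound $r(a,b)$ from below by both terms of \eqref{eq:rm}; the
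value $z=0$ follows by continuity. Hence $r=r_m$.
\end{remark}

\subsection{Adaptation is free at almost all horizons}

By Corollary~\ref{cor:free}, no strategy has the exponent $(d+1)/(d+2)$ on all the classes $\cG(a,b)$, even for
fixed environments. The environments that show this satisfy the assumptions of \cite[Theorem~6]{BMSS11}; see
Remark~\ref{rem:hoo}. So no strategy enjoys that theorem for the best tuning on every environment.
However, the horizons at which the bound fails can be made as rare as one wishes.

\begin{theorem}[Selection at almost all horizons]\label{th:almost}
Let $\phi^1,\phi^2,\ldots$ be anytime strategies and let $\psi$ be any nondecreasing unbounded function. There is
an anytime strategy $\phi$ with the following property. For every environment $f$ there is a set $\mathcal E$ of
integers such that
\begin{enumerate}
\item for all large $n$, the set $\mathcal E\cap[1,n]$ is covered by at most $\psi(n)$ intervals of the form
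$[t,t^2]$;
\item as $n\to\infty$ outside $\mathcal E$,
\[
R_n(\phi,f)\le n^{e^*+o(1)},\qquad\text{where}\quad
e^*=\inf_i\ \limsup_{t\to\infty}\frac{\ln\bigl(1+R_t(\phi^i,f)\bigr)}{\ln t}.
\]
\end{enumerate}
\end{theorem}

Covering all of $[2,n]$ takes about $\log\log n$ such intervals, whereas $\psi$ may grow arbitrarily slowly.
Let the $\phi^i$ be the anytime versions of BHS associated with the constant rational functions $m$. Then
$e^*\le(d+1)/(d+2)$ on every class $\cG(a,b)$. Thus a single strategy has the optimally tuned exponent on each
of these environments, outside $\mathcal E$. This is best possible: a bounded $\psi$ would force $\mathcal E$ to be
finite, contradicting Corollary~\ref{cor:free}.

\section{Discussion}\label{sec:disc}

\subsection{Lipschitz functions and smooth maxima}

The two main examples of~\cite{BMSS11} call for different tunings of HOO. With the Lipschitz tuning, the bound
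for quadratic maxima has exponent $(D+2)/(D+4)$. The quadratic tuning gives $1/2$, but comes with no guarantee
for general Lipschitz functions. It turns out that one need not choose, and that quadratic maxima are the
borderline case in every dimension.

\begin{corollary}\label{cor:two}
Consider $[0,1]^D$ as in Example~\ref{ex:cube}.
\begin{enumerate}
\item BHS with the rule
\[
B(u_0,\ldots,u_k)=\sqrt n+2^{D(k+1)+k-u_k}\,\mathbb I_{\{2^k\le n^{1/(D+2)}\}}
\]
has regret $O\bigl(n^{(D+1)/(D+2)}\ln^2n\bigr)$ uniformly over the $1$--Lipschitz functions. It has regret
$O\bigl(\sqrt n\,\ln^2n\bigr)$ on every function with maxima of degree $\alpha\le2$.
\item Let $\alpha>2$. If a strategy has regret at most $n^{1/2+o(1)}$ on the single function
$1/2-\|x\|^\alpha/(4\alpha)$, then its worst-case regret over the $1$--Lipschitz functions is at least
$n^{\zeta-o(1)}$, where
\[
\zeta=1-\frac1{2+2D(1-1/\alpha)}>\frac{D+1}{D+2}.
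\]
\end{enumerate}
\end{corollary}

The proof is in Section~\ref{sec:ptwo}. The threshold has a simple explanation. Near a quadratic maximum, ruling
out a Lipschitz bump of height $\eps$ costs about $\eps^{-1-D/2}$ in regret. The minimax rate requires this only
down to $\eps=n^{-1/(D+2)}$, and there the cost equals $\sqrt n$.

\subsection{Relation to previous works}\label{sec:prev}

Several known exponents are special cases of Theorem~\ref{th:rates}.
\begin{itemize}
\item \textbf{Known smoothness.} If $a$ is constant on $\Theta$, adaptation is free. This is what HOO and the
zooming algorithm \cite{BMSS11,KSU08} achieve. It corresponds to $m(z)=(1+a-z)/(2+a-z)$ on $[0,a]$.
\item \textbf{Known dimension.} If $d$ is constant on $\Theta$, adaptation is free as well. This agrees with the
observation in~\cite{LC18} that knowing the target rate suffices.
\item \textbf{Common margin.} For $b=b'$, inequality \eqref{eq:pair} is the trade-off that \cite{LC18} established
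in the minimax sense.
\item \textbf{No margin condition.} For $b=0$ and $a=1/\alpha$, constant functions $m$ give the rates
$\max\{m,\,1-m\alpha/(\alpha+1)\}$ of~\cite{Had19}.
\end{itemize}
Related trade-offs are known for finitely many arms \cite{Lat15}, for multiple optimal arms \cite{ZN20,JDZZG26}
and for smoothed benchmarks \cite{KLSZ20}. A budget fixed in advance is not enough for our classes. With
$m\equiv1/2$, formula \eqref{eq:rm} gives the Lipschitz exponent $1-1/(2D+2)$, which is worse than that of
Corollary~\ref{cor:two}. The budget has to react to the observed volume.

Some of our tools come from earlier work. Phased elimination is standard. Letting the number of cells decrease
as the accuracy increases, while remembering what was found before, is the idea of the algorithm
of~\cite{Had19}. Lemma~\ref{lem:hide} is the usual change-of-measure argument, as used in
\cite{Lat15,LC18,Had19}. Nesting perturbations to obtain a single hard environment appears in~\cite{KSU08}.
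Testing and discarding putative regret bounds, as in the proof of Theorem~\ref{th:almost}, is the principle
of~\cite{PDGB20}. To our knowledge, the volume-dependent budgets, Theorems~\ref{th:complete}, \ref{th:rates}
and~\ref{th:almost}, and the thresholds in the two corollaries are new.

Our results have limits. We have not optimized the logarithmic factors. The rule \eqref{eq:rule} need not be easy
to compute, although the rules used for Theorem~\ref{th:rates} and Corollary~\ref{cor:two} are explicit.
Theorem~\ref{th:almost} is purely asymptotic. Finally, Theorem~\ref{th:complete} concerns classes defined by A1
and A2. It says nothing about smaller classes with extra structure, such as concavity or bounded higher
derivatives.

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{th:upper} (regret bound for BHS)}

Write $M=M_n$ and $W=W_n(B,p,v)$. For a cell $C$, let $\delta(C)$ be the average of $f^*-f$ over $C$, and let
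$\delta_k=\max_{C\in\cS_k}\delta(C)$. The regret is the expected sum, over the rounds, of $\delta(C)$ for the cell
$C$ from which the arm is drawn.

At most $n$ evaluations of cells are completed. By Hoeffding's inequality, applied conditionally on the past,
an evaluation of phase $k$ errs by more than $2^{-k}/4$ with probability at most $2e^{-L/8}\le2n^{-2}$. So the event
that some completed evaluation errs in this way contributes at most $2$ to the regret. We work on its
complement. Let $k^*$ be the first phase whose history is not funded, with $k^*=\infty$ if there is none. Below,
$k$ ranges over the phases that are started.

\medskip\noindent\textbf{First step.} We show that
\begin{equation}\label{eq:inv}
C_k\in\cS_k\ \text{ and }\ \delta_k\le4\cdot2^{-k}\quad\text{for }k\le k^*,
\qquad \delta_k\le7\cdot2^{-k^*}\quad\text{for }k\ge k^* .
\end{equation}
The first claim holds for $k=0$. Suppose that it holds for some $k<k^*$. The cell $C_{k+1}$ lies in
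$C_k\subset S_k$ and the history is funded, so $C_{k+1}$ is a candidate. Its empirical mean is at least
$f^*-\frac34 2^{-k}$, and no empirical mean exceeds $f^*+\frac142^{-k}$. Hence it is kept. Every kept cell then
satisfies
\[
\delta(C)\le\bigl(\tfrac34+1+\tfrac14\bigr)2^{-k}=4\cdot2^{-k-1}.
\]
In any phase, comparison with the candidate $I_k\in\cS_k$ gives $\delta_{k+1}\le\delta_k+\frac322^{-k}$. Summing
from $k^*$ proves the second claim.

\medskip\noindent\textbf{Second step.} The history is compatible up to phase $k^*$. Indeed, let
$1\le k\le k^*$. Since $C_j\in\cS_j$, we have $V_j\ge2^{-p_j}$ for $1\le j\le k$, and so $u_k\le p_k$. By
\eqref{eq:inv} and Markov's inequality, each cell of $\cS_k$ has at least half of its measure in
$\cX_{2^{-(k-3)}}$. Within a nested family, the maximal members of $\cS_k$ are disjoint. Hence
$V_k\le2\cdot2^{-v_{k-3}}$, which gives $u_k\ge v_{k-3}-1$.

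\medskip\noindent\textbf{Third step.} We bound the regret of a phase. The sets $S_k$ decrease and
$\mu(S_j)\le MV_j$, so $\mu(S_k)\le M2^{-u_k}$. Using again the maximal members of each family,
\[
\int_{S_k}(f^*-f)\,d\mu\le M\delta_k\,\mu(S_k)\le M^2\delta_k2^{-u_k}.
\]
A point belongs to at most $M$ candidates of a given depth $h$. So the sum of $\delta(C)$ over these candidates is
at most $2^hM^3\delta_k2^{-u_k}$. Summing over the depths with $2^{h-u_k}\le N_k$ and adding $I_k$, we find that
phase $k$ contributes at most
\[
L\,4^k\delta_k\,(1+2M^3N_k).
\]
If $k<k^*$, then $N_k\ge2^{p_{k+1}-u_k}\ge1$, and this is at most
\[
12LM^32^kN_k\le12LM^3B(u_0,\ldots,u_k)\le12LM^3W .
\]
If $k\ge k^*$, we use $4^k\le n$ and $4^kN_k\le n$ to bound it by $21LM^3n2^{-k^*}\le21LM^3W$. There are at most
$\kappa$ phases, which concludes the proof. \qed

\subsection{Proof of Theorem~\ref{th:complete} (complete class theorem)}

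All our lower bounds rest on the following lemma.

\begin{lemma}\label{lem:hide}
Let $\Delta,\Delta'>0$, let $Q_1,\ldots,Q_N$ be disjoint measurable sets, and let $f,g_1,\ldots,g_N$ be Bernoulli
environments with means in $[1/4,3/4]$. Assume that for each $i$,
\[
g_i=f\text{ off }Q_i,\qquad|g_i-f|\le2\Delta,\qquad g_i^*\ge f^*+\Delta,\qquad f\le f^*-\Delta'\text{ on }Q_i .
\]
Assume also that $N\ge8$ or $n\Delta^2\ge1$. If
\begin{equation}\label{eq:hide}
\min\left\{n,\ \frac{R_n(\phi,f)}{\Delta'}\right\}\le\frac N{200\Delta^2},
\end{equation}
then $R_n(\phi,g_i)\ge n\Delta/4$ for some $i$.
\end{lemma}

\begin{proof}
Let $\tau_i$ be the number of plays in $Q_i$. The left-hand side of \eqref{eq:hide} bounds $\sum_i\E_f\tau_i$.
For an index $i$ minimizing $\E_f\tau_i$, we therefore have
\[
\E_f\tau_i\le\min\bigl\{n/N,\ 1/(200\Delta^2)\bigr\}\le n/8 .
\]
So the event $\{\tau_i\le n/2\}$ has probability at least $3/4$ under $f$. The Kullback--Leibler divergence between
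Bernoulli laws with means $x$ and $y$ is at most $(x-y)^2/(y(1-y))$. By the chain rule, the divergence between the
laws of the observations under $f$ and under $g_i$ is at most $\frac{64}3\Delta^2\,\E_f\tau_i\le1/8$. By Pinsker's
inequality, the event has probability at least $1/2$ under $g_i$. In that environment, each play outside $Q_i$
costs at least $\Delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:complete}]
Put $s=4A$ and $\gamma=2^{-s-2}$. Let $R^*$ be the supremum of $R_n(\phi,\cdot)$ over $\cF(p,v^-)$. By
Theorem~\ref{th:upper}, it suffices to show that every compatible history $u=(u_0,\ldots,u_k)$ has cost at most
$4R^*/\gamma$.

\medskip\noindent\textbf{First step.} We give a criterion for membership in $\cF(p,v^-)$. Let
$\cX=E_0\supset E_1\supset\cdots$ be tree cells such that the depth of $E_j$ lies between $v_{j-3}-1$ and $p_{j+s}$.
Put $E_j=\cX$ for $j<0$ and $\lambda(x)=\sup\{j:x\in E_j\}$. Suppose that
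\begin{equation}\label{eq:shape}
\gamma\,2^{-\lambda}\le g^*-g\le4\gamma\,2^{-\lambda}.
\end{equation}
Then $E_{j-s}$ has depth at most $p_j$ and consists of $2^{-j}$--optimal arms. Moreover, all $2^{-j}$--optimal arms
lie in $E_{j-s-2}$, whose measure is at most $2^{-v^-_j}$. Hence $g\in\cF(p,v^-)$.

\medskip\noindent\textbf{Second step.} The profile $w=(u_0,\ldots,u_k,p_{k+1},p_{k+2},\ldots)$ extends $u$, and
$w_{k+A}>p_k\ge u_k$. By the first step with $E_j=T_{w_j}$, we have $f_w\in\cF(p,v^-)$. Therefore
$B_\phi(u)\le R^*$. This settles the case where $u$ is funded.

\medskip\noindent\textbf{Third step.} Suppose that $u$ is not funded, and put $P=2^{p_{k+1}-u_k}\ge1$. Then
$n<4^kP$ or $B_\phi(u)<2^kP$. Hence some profile $w$ allowed in \eqref{eq:rule} satisfies
\begin{equation}\label{eq:alt}
n<4^kP\qquad\text{or}\qquad R_n(\phi,f_w)<2^kP .
\end{equation}
This function $f_w$ need not belong to our class, but its perturbations will.

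Let $Z=T_{u_k}\setminus T_{u_k+1}$, $\Delta=\gamma2^{-k}$ and $\Delta'=2^{-A}\Delta$. On $Z$ we have
$k\le\lambda_w<k+A$, so $\Delta'\le f_w^*-f_w\le\Delta$ there. Split $Z$ into the tree cells $Q_1,\ldots,Q_N$ of
depth $p_{k+1+s}$. Since $p_{k+1+s}\ge p_{k+1}+4$, we have $N\ge8P$.

Fix $i$. Let $E_j=T_{u_j}$ for $j\le k$, let $E_{k+1}=Q_i$, and continue with nested tree cells $E_j$ of depth
$p_{j+s}$. With $\lambda$ as in the first step, define
\[
g_i=f_w\ \text{ off }Q_i,\qquad g_i=\tfrac12+\Delta-\gamma2^{-\lambda}\ \text{ on }Q_i .
\]
Then $g_i^*=\frac12+\Delta$ and $|g_i-f_w|\le2\Delta$. Off $Q_i$ we have $\lambda=\min\{\lambda_w,k\}$ and
$g_i^*-g_i=\gamma(2^{-k}+2^{-\lambda_w})$. So \eqref{eq:shape} holds everywhere, and $g_i\in\cF(p,v^-)$.

It remains to check \eqref{eq:hide}. Its right-hand side is at least $4^kP/(25\gamma^2)$. In the first case of
\eqref{eq:alt}, this exceeds $n$. In the second case,
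\[
\frac{R_n(\phi,f_w)}{\Delta'}\le\frac{2^A4^kP}{\gamma}\le\frac{4^kP}{25\gamma^2},
\]
because $2^A\gamma\le1/32$. Lemma~\ref{lem:hide} now gives $R^*\ge\gamma n2^{-k}/4$, as required.
\end{proof}

\subsection{Proof of Theorem~\ref{th:rates} (achievable rates)}

Clearly (a) implies (b). We prove (c)$\Rightarrow$(d), then (d)$\Rightarrow$(a) together with the last assertion,
and finally (b)$\Rightarrow$(c).

\medskip\noindent\textbf{From (c) to (d).} Using the same pair twice in \eqref{eq:pair} gives $r\ge1/2$. Let
\[
m(z)=\min\{r(a,b):(a,b)\in\Theta,\ z\in[b,a]\},
\]
with $m(z)=1$ if this set is empty. Since $\Theta$ is compact and $r$ is lower semicontinuous, the minimum is
attained and $m$ is lower semicontinuous. Let $(a',b')\in\Theta$ and $z\in[b',a']$. Then $m(z)\le r(a',b')$. Also
$m(z)=r(a,b)$ for a pair with $z\in[b,a]$. Since $z\ge\max\{b,b'\}$, inequality \eqref{eq:pair} gives
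$1-m(z)/(1+a'-z)\le r(a',b')$. Hence $r_m\le r$.

\medskip\noindent\textbf{From (d) to (a).} Use the rule $B(u)=n^{\widetilde m(u)}$, where
\[
\widetilde m(u_0,\ldots,u_k)=\inf\bigl\{m(z):z\ge0,\ |zk-u_k|\le\sqrt\kappa\bigr\}.
\]
Fix any class $\cG_c(a,b)$. Its compatible histories satisfy $bk-c'\le u_k\le ak+c'$ for a constant $c'$. Once
$\sqrt\kappa\ge c'$, the range of the infimum contains a point of $[b,a]$, so $B(u)\le n^{r_m(a,b)}$. This bounds
the costs of the funded histories.

Now take any sequence of horizons $n\to\infty$ and of compatible histories that are not funded. For each of them,
\begin{equation}\label{eq:unf}
(1+a)k-u_k+O(1)>\widetilde m(u)\log n\qquad\text{or}\qquad(2+a)k-u_k+O(1)>\log n .
\end{equation}
As $\widetilde m\ge1/2$, the ratio $k/\log n$ is bounded away from $0$. Pass to a subsequence along which
$k/\log n\to x\in(0,\infty]$ and $u_k/k\to z\in[b,a]$. Since $\sqrt\kappa/k\to0$, lower semicontinuity gives
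$\liminf\widetilde m(u)\ge m(z)$. With $e=a-z$, it follows from \eqref{eq:unf} that
\[
1-x\le\max\left\{1-\frac{m(z)}{1+e},\ \frac{1+e}{2+e}\right\}
\le\max\left\{1-\frac{m(z)}{1+e},\ m(z)\right\}\le r_m(a,b).
\]
The middle inequality holds because $m(z)<(1+e)/(2+e)$ implies $1-m(z)/(1+e)>(1+e)/(2+e)$. The cost of these
histories is $n2^{-k}$, so we conclude that $W_n\le n^{r_m(a,b)+o(1)}$. By Theorem~\ref{th:upper}, the same bound
holds for the regret, uniformly over the class. Restarting with horizons $2,4,8,\ldots$ gives an anytime strategy
with the same exponent.

\medskip\noindent\textbf{From (b) to (c).} Let $\theta=(a,b)$ and $\theta'=(a',b')$ be in $\Theta$. Let $z>0$ belong
to both intervals, and put $e=a'-z$. We shall prove that
\begin{equation}\label{eq:claim}
r(\theta)<\beta<\frac{1+e}2\quad\Longrightarrow\quad r(\theta')\ge1-\frac\beta{1+e}.
\end{equation}
This is enough. Taking $\theta=\theta'$ and $z=a$ shows that $r\ge1/2$ on $\Theta$. The inequality
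$r(\theta')\ge1-r(\theta)/(1+e)$ is then trivial if $r(\theta)\ge(1+e)/2$, and it follows from \eqref{eq:claim}
otherwise. We obtain \eqref{eq:pair} by taking $z=\max\{b,b'\}$, or by letting $z\downarrow0$ if this maximum is
zero.

To prove \eqref{eq:claim} we build environments $f_i\in\cG(z,z)\subset\cG(\theta)$. They converge to an environment
$g\in\cG(\theta')$ that has large regret at infinitely many horizons.

\medskip\noindent\textbf{First step: the construction.} Let $\gamma=1/16$. Stage $i$ consists of an integer $k_i$, a
chain of tree cells $\cX=E^i_0\supset E^i_1\supset\cdots$ with depths $w^i_j$, and a function $f_i$. Write
$\lambda_i(x)=\sup\{j:x\in E^i_j\}$. We start from $k_0=-1$, $w^0_j=\lfloor zj\rfloor$ and
$f_0=\frac12-\gamma2^{-\lambda_0}$.

Given stage $i$, we pick a large $k=k_{i+1}>k_i$ with $w^i_{k+1}>w^i_k$. There are infinitely many such $k$
because $z>0$. Let $Z$ be the child of $E^i_k$ that does not contain $E^i_{k+1}$. We pick a tree cell $Q\subset Z$ of
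depth
\[
q=\max\bigl\{w^i_k+1,\ \lceil a'k\rceil\bigr\}.
\]
The choices of $k$ and $Q$ are specified in the third step. We set $E^{i+1}_j=E^i_j$ for $j\le k$. For $j\ge k+1$, we
let $E^{i+1}_j$ be the leftmost descendant of $Q$ of depth $q+\lfloor z(j-k-1)\rfloor$. Finally,
\[
f_{i+1}=f_i\ \text{ off }Q,\qquad f_{i+1}=f_i^*+\gamma2^{-k}-\gamma2^{-\lambda_{i+1}}\ \text{ on }Q .
\]
Thus $f^*_{i+1}=f_i^*+\gamma2^{-k}$, and $f_i=f_i^*-\gamma2^{-\lambda_i}$ on $E^i_{k_i+1}$ for every $i$. In
particular $f_i=f_i^*-\gamma2^{-k}$ on $Z$, so $|f_{i+1}-f_i|\le2\gamma2^{-k}$. All values lie in $[7/16,5/8]$, and
the $f_i$ converge uniformly to a function $g$. The chains stabilize to a chain $(E_j)$. We put
$\lambda(x)=\sup\{j:x\in E_j\}$.

\medskip\noindent\textbf{Second step: the classes.} For all $i$ and $j$,
\begin{equation}\label{eq:depth}
zj-a'-1\le w^i_j\le a'j+1 .
\end{equation}
This follows by induction from $z\le a'$ and from
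\[
a'k\le q\le\max\{w^i_{k+1},\,a'k+1\}\le a'(k+1)+1 .
\]
Next, suppose that $\lambda(x)=j$ with $k_l<j\le k_{l+1}$. Then $g(x)=f_l(x)$, so
\[
g^*-g(x)=\gamma2^{-\lambda_l(x)}+\gamma\sum_{l'>l}2^{-k_{l'}} .
\]
Here $\lambda_l(x)\ge j$, with equality unless $j=k_{l+1}$. If $\lambda(x)=\infty$, then $g(x)=g^*$. Hence
\[
\gamma2^{-\lambda}\le g^*-g\le3\gamma2^{-\lambda}.
\]
So the set of $2^{-j}$--optimal arms of $g$ contains $E_j$ and, for $j\ge4$, is contained in $E_{j-4}$. With
\eqref{eq:depth}, this gives $g\in\cG(a',z)\subset\cG(\theta')$. The same computation with a finite sum applies to
$f_i$ and $\lambda_i$. For fixed $i$ we have $w^i_j=zj+O(1)$, so $f_i\in\cG(z,z)$.

\medskip\noindent\textbf{Third step: the choices.} Fix stage $i$ and let $k\to\infty$ through the allowed values.
Put
\[
\Delta=\Delta'=\gamma2^{-k},\qquad n=\bigl\lceil2^{k(1+e)/\beta}\bigr\rceil .
\]
The number of possible cells $Q$ is $N=2^{q-w^i_k-1}\ge c_i2^{ek}$ for some $c_i>0$. Since $f_i$ is a fixed member of
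$\cG(\theta)$ and $r(\theta)<\beta$, statement (b) gives $R_n(\phi_n,f_i)=o(2^{k(1+e)})$. So \eqref{eq:hide} holds for
large $k$. Also $n\Delta^2\to\infty$, because $\beta<(1+e)/2$. By Lemma~\ref{lem:hide}, we can choose $Q$ so that, at
this horizon $n=n_{i+1}$,
\[
R_n(\phi_n,f_{i+1})\ge\frac{n\Delta}4\ge\frac\gamma4\,n^{1-\beta/(1+e)} .
\]
For $i\ge1$ we also take $k_{i+1}$ so large that $4\gamma2^{-k_{i+1}}\le n_i^{-2}$. This ensures that
$\|g-f_i\|_\infty\le n_i^{-2}$.

Two Bernoulli environments at uniform distance $\eta$ can be coupled so that the first $n$ rounds coincide with
probability at least $1-n\eta$. Their regrets therefore differ by at most $n^2\eta+2n\eta$. Hence
\[
R_{n_i}(\phi_{n_i},g)\ge\frac\gamma4\,n_i^{1-\beta/(1+e)}-3\qquad\text{for all }i\ge1 .
\]
Since $n_i\to\infty$ and $g\in\cG(\theta')$, this proves \eqref{eq:claim}. \qed

\begin{remark}\label{rem:hoo}
These environments satisfy the assumptions of \cite[Theorem~6]{BMSS11}. Let $h(x,y)$ be the supremum of the depths
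of the tree cells containing both $x$ and $y$. If $h(x,y)\ge a'j+1$, then by \eqref{eq:depth} the two points lie in
the same cells $E^l_{j'}$ for all $l$ and all $j'\le j$. The formulas of the second step then give
$|g(x)-g(y)|\le3\gamma2^{-j}$. So, for a suitable $\nu_1$, the function $g$ is $1$--Lipschitz for the dissimilarity
$\nu_1\rho^{h(x,y)}$ with $\rho=2^{-1/a'}$. The balls of radius $\eps$ are tree cells of measure of order $\eps^{a'}$, so
the near-optimality dimension of $g$ is at most $a'-z$. In the same way, each $f_i$ is Lipschitz with
$\rho=2^{-1/z}$ and has near-optimality dimension $0$.
\end{remark}

\subsection{Proof of Theorem~\ref{th:almost} (selection at almost all horizons)}

A \emph{hypothesis} is a triple $H=(i,r,K)$ with $i,K$ positive integers and $r\in(0,1)$ rational. It is \emph{true}
if $R_t(\phi^i,f)\le Kt^r$ for all $t\ge1$. Enumerate the hypotheses so that the $j^{\rm th}$ has $K\le j$. Let $J$ be
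a nondecreasing unbounded function with positive integer values such that $J(n)^2\le\psi(n)$ and $J(n)\le\ln\ln n$
for all large $n$.

\medskip\noindent\textbf{First step: the strategy.} We use blocks of lengths $N=1,2,4,\ldots$, so that the block of
length $N$ starts at round $N$. In this block, let $T=\lceil N^{1/J(N)}\rceil$ and consider the first $J(N)$
hypotheses. For each index $i$ appearing in them, run $T^3$ fresh copies of $\phi^i$ for $T$ rounds each. Let
$\widehat G_i(t)$ be the average over the copies of the total reward of the first $t$ rounds, and put
\[
F=\max_i\frac{\widehat G_i(T)-1}T .
\]
Reject $(i,r,K)$ if $tF-\widehat G_i(t)>Kt^r+1$ for some $t\le T$. Select a surviving hypothesis with the smallest
$r$, and run a fresh copy of its strategy for the rest of the block. If none survives, play arbitrarily. The tests
take $N^{o(1)}$ rounds. In the finitely many blocks where they do not fit, they are cut off.

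\medskip\noindent\textbf{Second step: what the tests certify.} If $e^*=1$ there is nothing to prove. Otherwise, for
every rational $r\in(e^*,1)$, some hypothesis with exponent $r$ is true. Fix one true hypothesis $(i_0,r_0,K_0)$ and
put $c=(1-r_0)/2$.

Let $N$ be large. By Hoeffding's inequality, all the $\widehat G_i(t)$ are within $1$ of their expectations, except
with probability $2J(N)Te^{-2T}\le1/N$. The exceptional event contributes at most $1$ to the regret of the block.
Outside it,
\[
f^*-\frac{K_0T^{r_0}+2}T\le F\le f^* .
\]
The right-hand inequality shows that no true hypothesis is rejected. The left-hand one gives $t(f^*-F)\le1$ for
$t\le T^c$. So a surviving hypothesis satisfies $R_t(\phi^i,f)\le Kt^r+3$ for all $t\le T^c$.

For each hypothesis, let $t_H$ be the first $t$ with $R_t(\phi^i,f)>Kt^r+3$, and $t_H=\infty$ if there is none. This
number is deterministic. We have shown that the selected hypothesis has $t_H>N^{c/J(N)}$.

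\medskip\noindent\textbf{Third step: the exceptional set.} Let $\mathcal E$ be the set of integers $n$ such that one
of the first $J(n)$ hypotheses satisfies
\[
n^{c/J(n)^2}\le t_H\le n .
\]
Then $\mathcal E\cap[1,n]$ is contained in at most $J(n)$ intervals $\bigl[t_H,\,t_H^{J(n)^2/c}\bigr]$. Each of them is
covered by $\lceil\log(J(n)^2/c)\rceil$ intervals $[t,t^2]$. For large $n$ the total is at most $J(n)^2\le\psi(n)$.

Now fix a true hypothesis with exponent $r_1$, and let $n\notin\mathcal E$ be large. The blocks with $N<n^{1/J(n)}$
contain $n^{o(1)}$ rounds in all. Consider a block with $n^{1/J(n)}\le N\le n$. Such an $N$ is large, so the true
hypothesis is among those tested, and the selected one has $r\le r_1$. It also has
$t_H>N^{c/J(N)}\ge n^{c/J(n)^2}$. Since $n\notin\mathcal E$, this forces $t_H>n$. The regret of the block is
therefore at most $n^{o(1)}+J(n)n^{r_1}+4$. Summing over at most $1+\log n$ blocks gives
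$R_n(\phi,f)\le n^{r_1+o(1)}$. Finally, $r_1$ can be taken arbitrarily close to $e^*$. \qed

\subsection{Proof of Corollary~\ref{cor:two} (Lipschitz functions and smooth maxima)}\label{sec:ptwo}

\textbf{First part.} We bound $W_n$ and apply Theorem~\ref{th:upper}. For Lipschitz functions, $p_k=Dk$ and $v=0$.
All budgets are at most $\sqrt n+2^Dn^{(D+1)/(D+2)}$. If a history is not funded, then $2^k>n^{1/(D+2)}$ or
$n4^{-k}<2^{D(k+1)}$. In both cases $n2^{-k}\le2n^{(D+1)/(D+2)}$.

For maxima of degree $\alpha\le2$, compatible histories have $u_k=Dk/\alpha+O(1)$, and $D/\alpha\ge D/2$. The second
term of $B$ is then $O(2^{k(D+2)/2})$, which is $O(\sqrt n)$ whenever it is present. Also $2^{p_{k+1}-u_k}=O(1)$. So a
history that is not funded has $\min\{\sqrt n\,2^{-k},\,n4^{-k}\}=O(1)$, that is, $n2^{-k}=O(\sqrt n)$.

\medskip\noindent\textbf{Second part.} Let $f(x)=1/2-\|x\|^\alpha/(4\alpha)$, which is $1$--Lipschitz, and put
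$e=D(1-1/\alpha)$. For small $\Delta$, the shell $\{\Delta/2\le f^*-f\le\Delta\}$ contains a cube with side of order
$\Delta^{1/\alpha}$. It therefore contains $N\ge c\Delta^{-e}$ disjoint closed balls $Q_i$ of radius $2\Delta$, for a
constant $c>0$. Let $x_i$ be their centers and set
\[
g_i(x)=\max\bigl\{f(x),\ \tfrac12+\Delta-\|x-x_i\|\bigr\}.
\]
These functions are $1$--Lipschitz. Since $f\ge\frac12-\Delta$ on $Q_i$ and $f$ is $1$--Lipschitz, we have $g_i=f$ off
$Q_i$ and $|g_i-f|\le2\Delta$. Fix $\beta>1/2$, and take $\Delta=n^{-\beta/(1+e)}$ and $\Delta'=\Delta/2$. For large $n$,
condition \eqref{eq:hide} holds and $N\ge8$. By Lemma~\ref{lem:hide}, some $g_i$ has regret at least
$n^{1-\beta/(1+e)}/4$. Letting $\beta\downarrow1/2$ concludes the proof. \qed

\end{document}
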